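# A SHORT PROOF OF THE END-TO-END BOUND FOR HIERARCHICAL FUNCTIONAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical functional diffusion model draws a finite dimensional global state and then generates a residual field with a local denoiser. Its main guarantee is a Wasserstein bound, whose existing proof passes through the exact reverse flow, an orthogonal error decomposition, Schur complements and local polynomial approximation. We prove the same bound with one Gronwall estimate and one variance inequality. The learned trajectory is compared directly with the forward interpolation, and the cost of this comparison is dominated by a term already in the bound. The argument needs neither Gaussianity nor screening, and it gives a smaller right-hand side. A separate refinement recovers the error terms individually with their constants and nearly doubles the localization exponent.

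## 1 INTRODUCTION

Generating a random function requires a denoiser that works from finitely many numbers. Anonymous (2027), cited below as HFD, gives the denoiser a global state, the noisy value at the query, and a polynomial fit on a window of radius $r$. The analysis there culminates in an end-to-end Wasserstein bound (Theorem 10, with precise form (39)). Its proof assembles eight earlier results: Theorems 1, 2, 4, 5 and 6 and Propositions 3, 9 and 13.

Two observations replace this chain. First, the interpolation between a clean residual and its noise solves the sampler's differential equation, with the clean residual in place of the denoiser. Gronwall's inequality therefore bounds the generation error by the training loss. Second, the training loss exceeds the learning error by at most the residual variance. The theorem assumes that $r$ is at least the correlation length $l_c$, so its compression term already pays for that variance.

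**Our contributions.** We prove the end-to-end bound at full strength (Theorem 2). The entire proof is Appendices B.1 and B.2, and it uses no result of HFD. The only statistical result it cites is the rate for the global stage, which enters through a hypothesis of the theorem exactly as in HFD. The proof also reveals a limitation of the statement: for fixed $l_c$, its right-hand side cannot tend to zero. We therefore add short proofs of the finer estimates behind the individual terms (Section 4.3). Theorem 2 does not depend on them.

## 2 BACKGROUND

**Setup and Notation.** Let $\chi\subset\mathbb R^d$ be a bounded Lipschitz domain and $\mathcal H=H^s(\chi)$ with $s>d/2$. Fix context points $X_m=\{x_1,\dots,x_m\}$ with empirical measure $\pi_m$, a query law $\pi$, and $\bar\pi_m=\lambda\pi+(1-\lambda)\pi_m$ with $0<\lambda<1$. Wasserstein distances between laws of functions are taken in $L^2(\pi)$. Put

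$$\|f\|_m^2=\frac{|\chi|}{m}\sum_i|f(x_i)|^2,\qquad \|f\|_*=\max\{\|f\|_{L^2(\pi)},\|f\|_m\}.$$

The norm $\|\cdot\|_*$ is equivalent to that of $L^2(\bar\pi_m)$, and

$$\|f\|_*\le C_\lambda\|f\|_{L^2(\bar\pi_m)},\qquad C_\lambda^2=\max\{1/\lambda,\ |\chi|/(1-\lambda)\}.\tag{1}$$

For a random function, write $[\![f]\!]=(\mathbb E\|f\|^2_{L^2(\bar\pi_m)})^{1/2}$. The training set consists of $N$ functions and is held fixed except under $\mathbb E_{\rm tr}$.

**Local Regression.** The window of a query $q$ is $\mathcal N=\{x\in X_m:0<|x-q|\le r\}$. The statistic $l(f;q)\in\mathbb R^{D_p}$ lists the coefficients of a weighted least squares polynomial of degree at most $p$ fitted to $f$ on $\mathcal N$. We denote that polynomial by $P_qf$.

**Related Work.** The only earlier proof of Theorem 2 known to us is in HFD. From it we take the norm $\|\cdot\|_*$ and the treatment of the global rate. Our Proposition 4 also keeps its eigenvalue bound, packing argument and choice of competitor for compression. Coupling two flows through a common initial value is standard (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024), and Kwon et al. (2022) bound Wasserstein error by the loss used in training. Baptista et al. (2026) give a related two-stage transport bound on function spaces. Zhang & Scott (2025) show that the exact flow in a Hilbert space has the correct marginals when it is well posed. Proposition 3 avoids that flow by posterior resampling, an idea used by Shaul et al. (2025) to derive the flow matching velocity.

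## 3 HIERARCHICAL FUNCTIONAL DIFFUSION

The data $F_0\sim\mu_F$ have finite second moment in $\mathcal H$ and split as $F_0=\mathcal RA_0+U_0$. Here $A_0\sim\mu_A$ lies in $\mathbb R^L$, and the decoder $\mathcal R$ is linear, with operator norm $\|\mathcal R\|$ into $L^2(\pi)$. The noise $U_1$ is centered Gaussian with covariance $C_U$ and is independent of $(A_0,U_0)$. Set

$$U_t=\alpha_tU_0+\sigma_tU_1,\qquad A(t)=\dot\sigma_t/\sigma_t,\qquad B(t)=\dot\alpha_t-\alpha_tA(t),$$

where $\alpha_1=0$ and $\sigma_1=1$. Differentiating gives the identity on which the proof rests:

$$\dot U_t=A(t)U_t+B(t)U_0.\tag{2}$$

**Denoising.** The trained network $D$ acts on functions by $D_t(a,f)(q)=D(t,a,f(q),l(f;q),q)$. Its regression target and its learning error are

$$d_t^{\rm local}(q)=\mathbb E[U_0(q)\mid A_0,U_t(q),l(U_t;q)],\qquad \bar\Delta_{\rm learn}(t)=[\![D_t(A_0,U_t)-d_t^{\rm local}]\!]^2.$$

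**Generation.** The global stage outputs $\hat A_0\sim\mu_{\hat A}$. Starting from an independent copy $\hat U_1$ of the noise, the sampler solves

$$\partial_t\hat U_t=A(t)\hat U_t+B(t)D_t(\hat A_0,\hat U_t)\tag{3}$$

down to time $\epsilon>0$. As in Appendices D.2–D.4 of HFD, the generated law $\mu_{\hat F}$ is that of $\mathcal R\hat A_0+\hat U_\epsilon$. Early stopping costs

$$\mathcal W_2\big(\mu_F,\operatorname{Law}(\mathcal RA_0+U_\epsilon)\big)\le\epsilon_{\rm stop}:=|1-\alpha_\epsilon|\big(\mathbb E\|U_0\|^2_{L^2(\pi)}\big)^{1/2}+\sigma_\epsilon\big(\mathbb E\|U_1\|^2_{L^2(\pi)}\big)^{1/2},\tag{4}$$

because $U_0-U_\epsilon=(1-\alpha_\epsilon)U_0-\sigma_\epsilon U_1$.

## 4 THEORETICAL ANALYSIS

The assumptions are those of HFD and are listed in Appendix A. From the Lipschitz constants there, define as in HFD

$$L_{\rm ode}=|A|+|B|(L_u+C_{\mathcal L}L_l),\qquad g(t)=|B(t)|\exp\int_\epsilon^tL_{\rm ode},\qquad L_{\rm gen}=c_\chi\int_\epsilon^1gL_A,$$

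with $c_\chi=\max\{1,|\chi|^{1/2}\}$. Let $G=\int_\epsilon^1g$.

### 4.1 COMPARISON WITH A DRIVEN PATH

One estimate handles the global and residual errors together.

**Lemma 1.** *Suppose Assumptions 4–6 hold. Let $Z$ be a random integrable path in $L^2(\bar\pi_m)$, and let $Y$ solve $\dot Y_t=A(t)Y_t+B(t)Z_t$ with $Y_1=U_1$. Then*

$$\mathcal W_2\big(\operatorname{Law}(\mathcal RA_0+Y_\epsilon),\mu_{\hat F}\big)\le(\|\mathcal R\|+L_{\rm gen})\,\mathcal W_2(\mu_A,\mu_{\hat A})+C_\lambda\int_\epsilon^1g(t)\,[\![Z_t-D_t(A_0,Y_t)]\!]\,dt.$$

The driver $Z$ may depend on the clean data. In particular, (2) allows the choice $Z_t=U_0$, $Y_t=U_t$.

### 4.2 END-TO-END BOUND

Let $|Q|$ be the number of training queries per function, and let $N_*=N\min\{|\chi|/(r+l_c)^d,|Q|\}$.

**Theorem 2** (HFD, Theorem 10 in its precise form). *Under Assumptions 1–9, for $r\ge l_c$ and any $\delta>0$,*

$$\begin{aligned}\mathbb E_{\rm tr}\mathcal W_2(\mu_F,\mu_{\hat F})\lesssim{}&(\|\mathcal R\|+L_{\rm gen})N^{-\frac{\theta+1-\delta}{2(2\theta+L)}}+N_*^{-\frac{\theta'}{2\theta'+L+D_p+d+1}}+N^{-\frac{\theta'}{2\theta'+L}}\\&+m^{-\frac sd}+\Big(\frac m{\lambda_{\min}(C_U)}\Big)^{\frac12}r^{\frac{d-1}2}e^{-\frac r{2l_c}}+\sqrt m\,r^{k+\frac d2}+\epsilon_{\rm stop},\end{aligned}\tag{5}$$

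*with a constant independent of $N$, $m$ and $r$.*

*Moreover, the three terms involving $m$ can be replaced by the single term $r^{k+d/2}$, for any $k\ge0$. This stronger bound needs only Assumptions 4–6, Assumption 8(i)–(ii), and $\operatorname{Var}(U_0(q)\mid A_0)\le c_0$ for all $q$.*

Our constant depends on $c_0,l_c,k,d,L,C_\lambda,G$ and the constants in Assumption 8. All of these also enter the constant in Appendix D.10 of HFD. The stronger bound implies the main-text form of their Theorem 10 as well, with no dependence on $m$ or $\lambda_{\min}(C_U)$ hidden in the constant.

### 4.3 SEPARATING THE ERROR TERMS

The proof of Theorem 2 charges the whole residual variance to $r^{k+d/2}$. That suffices for (5), but it does not show how the individual sources of error behave. Lemma 1 yields this finer information too.

Write $d_t=\mathbb E[U_0\mid A_0,U_t]$ for the Bayes denoiser. Choosing a different driver removes the Bayes risk from the bound.

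**Proposition 3.** *Under Assumptions 4–6, with $\eta(t)=[\![D_t(A_0,U_t)-d_t]\!]$,*

$$\mathcal W_2(\mu_F,\mu_{\hat F})\le(\|\mathcal R\|+L_{\rm gen})\,\mathcal W_2(\mu_A,\mu_{\hat A})+C_\lambda\int_\epsilon^1g(t)\eta(t)\,dt+\epsilon_{\rm stop}.$$

This is inequality (40) of HFD with the same constants. We do not assume that the exact reverse flow exists.

For fixed $t$ and $q$, let $I=\{q\}\cup\mathcal N$ and

$$d^{\,r}=\mathbb E[U_0(q)\mid A_0,U_t(I)],\qquad d^{\rm full}=\mathbb E[U_0(q)\mid A_0,U_t(q),U_t(X_m)].$$

The mean squared differences of consecutive terms in the list $d_t(q),\,d^{\rm full},\,d^{\,r},\,d_t^{\rm local}(q)$ are denoted $\Delta_{\rm disc}$, $\Delta_{\rm loc}$ and $\Delta_{\rm comp}$.

**Proposition 4.** *Under Assumptions 1–3, 6, 7 and 9, for $r\ge l_c$,*

$$\Delta_{\rm loc}\le C\,\frac{\alpha_t^2(1+\Lambda)^2c_0^2\,m\,l_c\,r^{d-1}}{\sigma_t^2\lambda_{\min}(C_U)|\chi|}\Big(1+\frac r{l_c}\Big)^2e^{-2r/l_c},\qquad \Delta_{\rm comp}\le C\,C_{\rm qo}\Lambda^2\alpha_t^2S_k(t)\frac m{|\chi|}r^{2k+d}.$$

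*Here $C$ depends only on $d$, the quasi-uniformity constants and $K=\sup_{t\in[\epsilon,1]}(\alpha_t^2+c_1\sigma_t^2)$.*

Since $(1+x)^2e^{-2x}\le2e^{-x}$ for $x\ge0$, the first estimate implies the localization bound of HFD. The triangle inequality gives

$$\eta(t)\le\bar\Delta_{\rm learn}^{1/2}+\sup_q\big(\Delta_{\rm disc}^{1/2}+\Delta_{\rm loc}^{1/2}+\Delta_{\rm comp}^{1/2}\big).$$

Inserting this in Proposition 3, using Assumption 8(iii) and Proposition 4, and averaging as in Step 3 of Appendix B.2 proves (5) a second time. On this route each term pays only for its own source of error.

## 5 CONCLUSION

The end-to-end bound follows from the stability of the learned flow around the forward interpolation and a bound on the residual variance. Gaussianity, screening and polynomial approximation matter only for the separate error terms. A consistency theorem for the local sampler would need a compression estimate that vanishes at radii where localization is accurate. Neither (5) nor Proposition 4 provides one.

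## REFERENCES

Michael S. Albergo and Eric Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *International Conference on Learning Representations*, 2023.

Anonymous. Hierarchical functional diffusion models with global and local statistics. Under review at *International Conference on Learning Representations*, 2027.

Ricardo Baptista, Bamdad Hosseini, and Alexander W. Hsu. Approximating measures on function spaces: Transport and truncation. *arXiv:2609.17802*, 2026.

Joe Benton, George Deligiannidis, and Arnaud Doucet. Error bounds for flow matching methods. *Transactions on Machine Learning Research*, 2024.

Dohyun Kwon, Ying Fan, and Kangwook Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. *Advances in Neural Information Processing Systems*, 35, 2022.

Kazusato Oko, Shunta Akiyama, and Taiji Suzuki. Diffusion models are minimax optimal distribution estimators. In *International Conference on Machine Learning*, pp. 26517–26582, 2023.

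Neta Shaul, Uriel Singer, Itai Gat, and Yaron Lipman. Transition matching: Scalable and flexible generative modeling. *arXiv:2506.23589*, 2025.

Jianxin Zhang and Clayton Scott. Flow straight and fast in Hilbert space: Functional rectified flow. *arXiv:2509.10384*, 2025.

## A ASSUMPTIONS

Assumptions 1–8 keep their numbers from HFD. Assumption 9 collects the further hypotheses of its Appendix D.10, except for a sampling inequality that we never use. As there, the conditions hold uniformly over $t\in[\epsilon,1]$, queries, global states, admissible designs and trained networks.

**Assumption 1** (Covariance decay). $|\operatorname{Cov}(U_0(x),U_0(y)\mid A_0)|\le c_0e^{-|x-y|/l_c}$ and $|C_U(x,y)|\le c_1c_0e^{-|x-y|/l_c}$.

**Assumption 2** (Gaussianity). Given $A_0$, the variables $U_0$, $U_t(q)$ and $U_t(X_m)$ are jointly Gaussian. Hence $d^{\,r}=c+\sum_{y\in I}w_yU_t(y)$, with coefficients depending on $A_0$.

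**Assumption 3** (Screening). For $0<u\le r$, the tail $T(u)=\sum_{|y-q|>u}|w_y|$ is at most $\Lambda|\alpha_t|e^{-u/l_c}$. The endpoint case is $\sum_{y\in I}|w_y|\le\Lambda|\alpha_t|$, which includes the weight at $q$, as it does when applied in Appendix D.6 of HFD.

**Assumption 4** (Stable statistic). $\|l(f;\cdot)-l(f';\cdot)\|_*\le C_{\mathcal L}\|f-f'\|_m$.

**Assumption 5** (Stable denoiser). $D(t,a,u,l,q)$ is Lipschitz in $a$, $u$ and $l$, with constants $L_A(t)$, $L_u(t)$ and $L_l(t)$ integrable on $[\epsilon,1]$.

**Assumption 6** (Regularity). On $[\epsilon,1]$ the schedule is $C^1$ and $\sigma_t>0$. The variables $A_0,U_0,U_1$ have finite second moments.

**Assumption 7** (Non-degeneracy). The matrix of $C_U$ on $\{q\}\cup X_m$ has all eigenvalues at least $\lambda_{\min}(C_U)>0$.

**Assumption 8** (Rates).

(i) The law $\mu_A$ and the global stage are those covered by Oko et al. (2023, Section 5.2). That result concerns a density on $[-1,1]^L$ that is bounded above and below, has Besov smoothness $\theta$, and is smooth near the boundary. It states that their diffusion estimator, whose output lies in $[-2,2]^L$, satisfies $\mathbb E_{\rm tr}\mathcal W_1(\mu_A,\mu_{\hat A})\lesssim N^{-(\theta+1-\delta)/(2\theta+L)}$ for each fixed $\delta>0$.

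(ii) $\mathbb E_{\rm tr}\bar\Delta_{\rm learn}(t)\lesssim N_*^{-2\theta'/(2\theta'+L+D_p+d+1)}+N^{-2\theta'/(2\theta'+L)}$.

(iii) $\Delta_{\rm disc}^{1/2}\lesssim m^{-s/d}$.

**Assumption 9** (Design and local fit). The separation and fill distances of $X_m$ are comparable to $(|\chi|/m)^{1/d}$, and the fill distance is at most $l_c$. The fit is quasi-optimal:

$$\sum_{y\in\mathcal N}|U_t(y)-P_qU_t(y)|^2\le C_{\rm qo}\inf_{\deg\varphi\le p}\sum_{y\in\mathcal N}|U_t(y)-\varphi(y)|^2.$$

Given $A_0$, the field $U_t$ is stationary on the ball of radius $r$ about $q$, with covariance $\int e^{i\xi\cdot(x-y)}\widehat C_t(\xi)\,d\xi$. For some $0\le k\le\min\{p+1,s\}$, we have $\int|\xi|^{2k}\widehat C_t(\xi)\,d\xi\le S_k(t)$ with $\sup_tS_k(t)<\infty$.

## B PROOFS

### B.1 PROOF OF LEMMA 1

*Proof.* Given $A_0$, draw $\hat A_0$ from an optimal coupling of $\mu_A$ and $\mu_{\hat A}$, conditionally independently of everything else. Then $\hat A_0$ is independent of $U_1$. By Assumptions 4 and 5,

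$$\|D_t(a,f)-D_t(a',f')\|_*\le c_\chi L_A|a-a'|+(L_u+C_{\mathcal L}L_l)\|f-f'\|_*.\tag{6}$$

Let $\hat U$ be the solution of (3) with $\hat U_1=U_1$, so that $\mathcal R\hat A_0+\hat U_\epsilon\sim\mu_{\hat F}$. Put

$$e(t)=\|Y_t-\hat U_t\|_*,\qquad b(t)=\|Z_t-D_t(A_0,Y_t)\|_*+c_\chi L_A(t)|A_0-\hat A_0|.$$

Subtracting the two differential equations and using (6) gives $e(t)\le\int_t^1(L_{\rm ode}\,e+|B|\,b)$. Gronwall's inequality yields $e(\epsilon)\le\int_\epsilon^1gb$. Therefore

$$\|\mathcal RA_0+Y_\epsilon-\mathcal R\hat A_0-\hat U_\epsilon\|_{L^2(\pi)}\le(\|\mathcal R\|+L_{\rm gen})|A_0-\hat A_0|+\int_\epsilon^1g(t)\|Z_t-D_t(A_0,Y_t)\|_*\,dt.$$

Take root mean squares, and apply Minkowski's inequality and (1). □

### B.2 PROOF OF THEOREM 2

*Proof.* **Step 1: comparison.** By (2), Lemma 1 applies with $Z_t=U_0$ and $Y_t=U_t$. Together with (4), it gives

$$\mathcal W_2(\mu_F,\mu_{\hat F})\le(\|\mathcal R\|+L_{\rm gen})\mathcal W_2(\mu_A,\mu_{\hat A})+C_\lambda\int_\epsilon^1g(t)[\![U_0-D_t(A_0,U_t)]\!]\,dt+\epsilon_{\rm stop}.\tag{7}$$

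**Step 2: variance.** The conditioning in $d_t^{\rm local}$ includes $A_0$. Hence $\mathbb E|U_0(q)-d_t^{\rm local}(q)|^2\le\mathbb E\operatorname{Var}(U_0(q)\mid A_0)\le c_0$, by Assumption 1 with $x=y=q$. Since $r\ge l_c$,

$$[\![U_0-D_t(A_0,U_t)]\!]\le\bar\Delta_{\rm learn}^{1/2}(t)+\sqrt{c_0}\le\bar\Delta_{\rm learn}^{1/2}(t)+\sqrt{c_0}\,(r/l_c)^{k+d/2}.\tag{8}$$

**Step 3: averaging.** Points in the supports of $\mu_A$ and $\mu_{\hat A}$ are at most $3\sqrt L$ apart, so $\mathcal W_2^2\le3\sqrt L\,\mathcal W_1$ for these laws. Insert (8) in (7) and apply Jensen's inequality:

$$\begin{aligned}\mathbb E_{\rm tr}\mathcal W_2(\mu_F,\mu_{\hat F})\le{}&(\|\mathcal R\|+L_{\rm gen})\big(3\sqrt L\,\mathbb E_{\rm tr}\mathcal W_1(\mu_A,\mu_{\hat A})\big)^{1/2}\\&+C_\lambda G\Big(\sup_t\big(\mathbb E_{\rm tr}\bar\Delta_{\rm learn}(t)\big)^{1/2}+\sqrt{c_0}\,(r/l_c)^{k+d/2}\Big)+\epsilon_{\rm stop}.\end{aligned}$$

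Assumption 8(i)–(ii) turns this into the stronger bound in the theorem. Inequality (5) follows because $m\ge1$ and its remaining terms are nonnegative. □

### B.3 PROOF OF PROPOSITION 3

*Proof.* Take a partition $1=t_0>\dots>t_n=\epsilon$ of mesh at most $h$, and write $t^+=t_j$ for $t\in(t_{j+1},t_j]$. Constants in $O(\cdot)$ do not depend on the partition.

**Step 1: resampling.** We build copies $(A_0,U^j)$ of $(A_0,U)$ for $0\le j<n$, starting with $U^0=U$. Given $A_0$ and the earlier copies, draw $(U_0^j,U_1^j)$ from the conditional law of $(U_0,U_1)$ given $A_0$ and $U_{t_j}=U^{j-1}_{t_j}$. By induction, each copy has the required law.

The path $V_t=U_t^j$, $t\in[t_{j+1},t_j]$, is continuous. By (2), its driver on the $j$th interval is $U_0^j$. Let $d_t^j$ be the Bayes denoiser evaluated on copy $j$. For $j\ge1$, the difference $M_j=U_0^j-d^j_{t_j}$ has mean zero given $A_0$ and the earlier copies. Thus $M_0,\dots,M_{n-1}$ are orthogonal, and $[\![M_j]\!]\le[\![U_0]\!]$.

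**Step 2: comparison.** Let $Y$ start from $U_1$ and have driver $Z_t=d^j_{t_j}$ on the $j$th interval. Since $A=\dot\sigma/\sigma$,

$$Y_t-V_t=\sigma_t\sum_jM_j\int_{[t,1]\cap[t_{j+1},t_j]}\frac{B(u)}{\sigma_u}\,du.$$

Orthogonality and $\sum_j(t_j-t_{j+1})^2\le h$ give $\sup_t[\![Y_t-V_t]\!]=O(\sqrt h)$. By (6) and the equality in law of the copies,

$$[\![Z_t-D_t(A_0,Y_t)]\!]\le[\![d_{t^+}-d_t]\!]+\eta(t)+(L_u+C_{\mathcal L}L_l)\,O(\sqrt h).$$

Also $(A_0,V_\epsilon)$ has the law of $(A_0,U_\epsilon)$. Lemma 1 and (4) therefore give the claim up to an error $O(\sqrt h+\int_\epsilon^1[\![d_{t^+}-d_t]\!]\,dt)$.

**Step 3: choice of partition.** The map $t\mapsto d_t$ is bounded in $[\![\cdot]\!]$. It is also measurable, since $d_t$ is the projection of $U_0$ onto the closed span of a fixed countable family of bounded continuous functions of $(A_0,U_t)$.

Take the interior partition points from $h\mathbb Z$ shifted uniformly at random. For $t\le1-h$, the gap $t^+-t$ is then uniform on $[0,h)$. The average of the remaining integral is thus at most

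$$2h[\![U_0]\!]+\sup_{0\le u\le h}\int_\epsilon^{1-h}[\![d_{t+u}-d_t]\!]\,dt.$$

This tends to zero with $h$, by continuity of translation in $L^1$. Choose for each $h$ a shift that does no worse than the average, and let $h\to0$. □

### B.4 PROOF OF PROPOSITION 4

*Proof.* We condition on $A_0$ throughout. The bounds will not depend on its value.

**Step 1: counting.** By Assumption 9, the context points are centers of disjoint balls of radius at most $l_c$ and volume at least $|\chi|/(Cm)$. Comparing volumes gives $|\mathcal N|\le Cmr^d/|\chi|$. Likewise, the shell $r+jl_c<|x-q|\le r+(j+1)l_c$ contains at most $Cml_c((j+3)r)^{d-1}/|\chi|$ context points. Summing over $j\ge0$, with $J=X_m\setminus I$,

$$\sum_{x\in J}e^{-2|x-q|/l_c}\le C\frac m{|\chi|}l_cr^{d-1}e^{-2r/l_c}.\tag{9}$$

**Step 2: localization.** For $x\in I\cup J$, put $v_x=\operatorname{Cov}(U_t(x),U_0(q)-d^{\,r})$, which vanishes on $I$. By Gaussianity, $d^{\rm full}-d^{\,r}=\sum_x\beta_x(U_t(x)-\mathbb EU_t(x))$ for some vector $\beta$. This variable is orthogonal to $U_0(q)-d^{\rm full}$, so $\Delta_{\rm loc}=\beta\cdot v$. Independence of the noise gives $\Delta_{\rm loc}\ge\sigma_t^2\lambda_{\min}(C_U)|\beta|^2$. By Cauchy–Schwarz,

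$$\Delta_{\rm loc}\le\frac{|v|^2}{\sigma_t^2\lambda_{\min}(C_U)}.\tag{10}$$

Integrating the tail bound of Assumption 3 gives

$$\sum_{y\in I}|w_y|e^{|y-q|/l_c}=\sum_{y\in I}|w_y|+\frac1{l_c}\int_0^rT(u)e^{u/l_c}du\le\Lambda|\alpha_t|(1+r/l_c).$$

Assumption 1 and $|x-y|\ge|x-q|-|y-q|$ now yield

$$|v_x|\le|\alpha_t|c_0e^{-|x-q|/l_c}+Kc_0\sum_{y\in I}|w_y|e^{-|x-y|/l_c}\le|\alpha_t|c_0\big(1+K\Lambda(1+r/l_c)\big)e^{-|x-q|/l_c}.$$

Together with (9) and (10), this proves the first estimate.

**Step 3: compression.** In the formula for $d^{\,r}$, replace $U_t(y)$ by $P_qU_t(y)$ for each $y\in\mathcal N$. The result is a function of $(A_0,U_t(q),l(U_t;q))$, and $d_t^{\rm local}(q)$ is the best approximation to $d^{\,r}$ among such functions.

Let $\Pi$ be the orthogonal projection of $\mathbb C^{\mathcal N}$ onto the complement of the polynomials of degree at most $p$. Put $e_\xi=(e^{i\xi\cdot(y-q)})_{y\in\mathcal N}$. Cauchy–Schwarz and Assumptions 3 and 9 give

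$$\Delta_{\rm comp}\le\Lambda^2\alpha_t^2C_{\rm qo}\,\mathbb E|\Pi U_t(\mathcal N)|^2=\Lambda^2\alpha_t^2C_{\rm qo}\int|\Pi e_\xi|^2\,\widehat C_t(\xi)\,d\xi,$$

where we used that $\Pi$ removes the constant mean.

For real $z$, the Taylor polynomial of $e^{iz}$ of degree $\lceil k\rceil-1\le p$ has error at most $2|z|^k$. (For $k=0$, take the zero polynomial.) Hence $|\Pi e_\xi|^2\le4|\mathcal N|(r|\xi|)^{2k}$, and

$$\Delta_{\rm comp}\le4C_{\rm qo}\Lambda^2\alpha_t^2|\mathcal N|\,r^{2k}S_k(t).$$

The bound on $|\mathcal N|$ from Step 1 completes the proof. □
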